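# Limit Laws and Optimal Rates in Nonparametric Regression with a Fractional Regressor and Hermite Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel regression when the regressor is a fractional Brownian motion of index $H_1\in(0,1)$, observed at $n$ equidistant times in $[0,1]$. The errors are the normalized increments of an independent Hermite process of any order $q$ and index $H_2\in(\frac12,1)$. We work on the event that the regressor has positive local time at the point $x$. For a locally bounded regression function that is continuous at $x$, the estimator is consistent whenever the bandwidth satisfies $h\to0$ and $nh\to\infty$. We find the limit laws of its stochastic part throughout this range. The limit is mixed normal if $2H_2\le 1+H_1$ or $n^{2H_2-1}h\to0$. If $2H_2>1+H_1$ and $n^{2H_2-1}h$ has a positive or infinite limit, it contains the integral of the Hermite noise against the local time. We also obtain rates over Hölder classes and prove that they are minimax when $q=1$.

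*2020 Mathematics Subject Classification.* 60F05, 60G22, 62G08, 62G20.

*Key words and phrases.* Fractional Brownian motion, Hermite process, local time, kernel regression, stable convergence, minimax rate.

## 1. Introduction

This paper concerns the model of Sued, Torres and Tudor [17],
$$Y_i=r(B_{t_i})+\varepsilon_i,\qquad \varepsilon_i=n^{H_2}(X_{t_i}-X_{t_{i-1}}),\qquad t_i=i/n,\quad 1\le i\le n. \tag{1.1}$$
The Borel function $r$ is to be estimated at a fixed point $x$ by
$$\hat r_n(x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{x-B_{t_i}}{h}\Big). \tag{1.2}$$
We put $\hat r_n(x)=\infty$ if the denominator vanishes. Our standing assumptions are the following.

- $B$ is a fractional Brownian motion with Hurst parameter $H_1\in(0,1)$.
- $X$ is a Hermite process of order $q\ge1$ and index $H_2\in(\frac12,1)$, independent of $B$.
- $K$ is a bounded nonnegative Borel function with $\int K=1$.
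- The bandwidth $h=h_n$ is deterministic and tends to $0$.

The main theorem of [17] (Theorem 3.13) is a consistency result for the Gaussian kernel, a $\gamma$-Hölder function $r$, and $h=n^{-\alpha}$ with
$$\alpha<\min(H_1/2,\ \gamma H_1,\ 4-4H_2).$$
A companion theorem covers three compactly supported kernels, with $2-2H_2$ in place of $4-4H_2$. The limit law is considered there only for $q=1$.

Bourguin and Tudor [2] had studied the sum $\sum K_i\varepsilon_i$ for $q=1$, $x=0$ and the Gaussian kernel. They obtain a mixed normal limit when the diagonal terms of the variance dominate. In our scaling, their condition for this is $\max(H_1,4H_2-2)<\alpha<1$. Roa, Slaoui and Torres [15] recently treated consistency at random sampling times, with Gaussian noise and again under upper bounds on $\alpha$. For cointegrating regression with short memory errors, see [9], [20], [21].

We obtain the following results. They hold on the event that the local time of $B$ at $x$ is positive, a restriction explained in Remark 3.6.

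- **Consistency (Theorem 3.5).** If $r$ is locally bounded and continuous at $x$, the condition $nh\to\infty$ suffices. It is also necessary for the Gaussian kernel and for compactly supported kernels. Thus every $\alpha\in(0,1)$ is admissible.
- **Limit laws (Theorem 4.4).** For all $H_1,H_2,q$ as above and $nh\to\infty$, we determine the normalization and the limit laws of the stochastic part of $\hat r_n(x)$. They transfer to $\hat r_n(x)-r(x)$ when the bias is negligible. For $q\ge2$, the studentized stochastic part is asymptotically standard normal if and only if $2H_2\le1+H_1$ or $n^{2H_2-1}h\to0$. For $h=n^{-\alpha}$, the limit is the same as for independent errors exactly when $\alpha>\max(H_1,2H_2-1)$.
- **Rates (Theorem 5.2).** We give a rate of estimation over Hölder classes of any order, valid for all $q$, and a matching minimax lower bound for $q=1$. The lower bound includes the logarithmic factor that appears on the line $2H_2=1+H_1$.

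This line has a simple meaning. The estimator uses the errors only at times close to a level set of $B$, which has dimension $1-H_1$. The covariance $k^{2H_2-2}$ is summable along such a set precisely when $2H_2<1+H_1$. Theorem 4.4 is thus a version, on a random fractal set, of the alternative between the theorems of Breuer and Major [3] and of Dobrushin, Major and Taqqu [5], [18].

Two related phenomena are known. For independent regressors, Csörgő and Mielniczuk [4] found a dichotomy between small and large bandwidths. The inequality $2H_2>1+H_1$ also appears in scaling limits of pinning models with correlated Gaussian disorder, where the renewal exponent plays the role of $1-H_1$; see [16].

Section 2 collects the tools. Section 3 deals with consistency, Section 4 with the limit laws, and Section 5 with the rates. Throughout we write
$$H=H_1,\qquad \kappa=2H_2-1,\qquad D=1-\kappa=2-2H_2,$$
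so that the critical line is $\kappa=H$. The letters $c,C$ denote positive constants independent of $n$, and $Z$ is a standard normal variable independent of everything else.

## 2. Preliminaries: Local Time and Hermite Processes

Fractional Brownian motion is strongly locally nondeterministic [14, Lemma 7.1]: for every finite set $A\subset[0,1]$,
$$\operatorname{Var}(B_t\mid B_a,\ a\in A)\ge c\operatorname{dist}(t,A\cup\{0\})^{2H}. \tag{2.1}$$
It has a jointly continuous local time $L(t,y)$; see [1], [6]. Let $\lambda$ be the measure on $[0,1]$ with distribution function $L(\cdot,x)$. By the occupation formula, $\lambda$ is almost surely the weak limit, as $\delta\to0$, of
$$\lambda_\delta(ds)=(2\delta)^{-1}1_{\{|B_s-x|\le\delta\}}\,ds.$$
We set $L=L(1,x)$, $\Omega_x=\{L>0\}$ and $P_x=P(\cdot\mid\Omega_x)$. Here $P(\Omega_x)>0$, since $EL$ is the time integral of the density of $B_s$ at $x$.

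Let $I_q$ be the multiple integral with respect to a Wiener process $W$ independent of $B$. The Hermite process can be written
$$X_t=c_qI_q\Big(\int_0^te_s^{\otimes q}ds\Big),\qquad e_s\ge0,\qquad \int e_s(y)e_t(y)\,dy=|s-t|^{-D/q},\qquad q!\,c_q^2=H_2\kappa;$$
see [13] or [17, Definition 2.1]. The covariance $\rho(k)=E\varepsilon_i\varepsilon_{i+k}$ is positive, with $\rho(0)=1$ and $\rho(k)\sim H_2\kappa|k|^{-D}$.

For finite signed measures on $[0,1]$, define the energy
$$\mathcal E(\nu,\nu')=H_2\kappa\iint|s-t|^{-D}\nu(ds)\nu'(dt),\qquad \mathcal E(\nu)=\mathcal E(\nu,\nu).$$
If $\mathcal E(|\nu|)<\infty$, put $f_\nu=c_q\int e_s^{\otimes q}\nu(ds)$ and $X(\nu)=I_q(f_\nu)$. By Fubini's theorem, $EX(\nu)X(\nu')=\mathcal E(\nu,\nu')$. Likewise, for $1\le\ell<q$, the contractions satisfy $\|f_\nu\otimes_\ell f_\nu\|^2=c_q^4Q_\ell(\nu)$, where
$$Q_\ell(\nu)=\int y_{12}^{\ell}\,y_{34}^{\ell}\,y_{13}^{q-\ell}\,y_{24}^{q-\ell}\,d\nu^{\otimes4},\qquad y_{ij}=|s_i-s_j|^{-D/q}. \tag{2.2}$$
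When $\nu$ is a function of $B$, these definitions are applied conditionally on $B$.

We use three facts about Wiener chaos.

- **(F1)** Let $F_n=I_q(f_n)$ with $f_n$ symmetric, and let $G$ be a fixed vector in the first chaos. Suppose that $EF_n^2\to\sigma^2$, $E[F_nG]\to0$ and $\|f_n\otimes_\ell f_n\|\to0$ for $1\le\ell<q$. Then $(F_n,G)\to(\sigma Z,G)$ in law [11], [12].
- **(F2)** A nonzero element $F$ of a chaos of order $q\ge2$ satisfies $EF^4>3(EF^2)^2$ [10, Chapter 5].
- **(F3)** If $F$ belongs to the sum of the chaoses of order at most $q$, then $EF^4\le9^q(EF^2)^2$ [7, Theorem 5.10].

*Stable convergence* means convergence in law jointly with every $\sigma(B,X)$-measurable random variable. It is preserved when $P$ is replaced by $P_x$.

**Lemma 2.1.** *Let $\nu_n$ be $\sigma(B)$-measurable signed measures with $\mathcal E(|\nu_n|)<\infty$. Assume that, in probability, $\mathcal E(\nu_n)\to\sigma^2<\infty$, $Q_\ell(\nu_n)\to0$ for $1\le\ell<q$, and $\int\varphi\,d\nu_n\to0$ for every continuous $\varphi$. Then $X(\nu_n)\to\sigma Z$ stably.*

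*Proof.* The function $\varphi_t(s)=H_2\kappa\int_0^t|s-u|^{-D}du$ is continuous, and $E[X(\nu_n)X_t\mid B]=\int\varphi_t\,d\nu_n$. By passing to subsequences, we may suppose that $\mathcal E(\nu_n)$, $Q_\ell(\nu_n)$ and $\int\varphi_t\,d\nu_n$, for all rational $t$, converge almost surely.

Let $G$ be a vector of values at rational times of $X$ if $q=1$, and of $W$ if $q\ge2$. Then (F1) applies for almost every path of $B$. For $F$ bounded and continuous and $U$ bounded and $\sigma(B)$-measurable, dominated convergence gives
$$E\big[e^{iuX(\nu_n)}UF(G)\big]\to E\big[e^{-u^2\sigma^2/2}UF(G)\big].$$
The products $UF(G)$ are total in $L^1$ of a $\sigma$-field containing $\sigma(B,X)$, which proves the lemma. ∎

## 3. Consistency of the Estimator

Let $w_n(s)=K_i/h$ on the cell $(t_{i-1},t_i]$, and put
$$\mu_n(ds)=w_n(s)\,ds,\qquad L_n=\mu_n([0,1])=\frac1{nh}\sum_iK_i.$$
Then $\hat r_n(x)-r(x)=T_1^{(n)}+T_2^{(n)}$, where
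$$T_1^{(n)}=\frac{\sum_iK_i\,(r(B_{t_i})-r(x))}{\sum_iK_i},\qquad T_2^{(n)}=\frac{\sum_iK_i\varepsilon_i}{\sum_iK_i}=n^{-D/2}\,\frac{X(\mu_n)}{L_n}. \tag{3.1}$$
We call $T_1^{(n)}$ the bias and $T_2^{(n)}$ the stochastic part. Except in the converse part of Theorem 3.5, we assume from now on that $nh\to\infty$.

### 3.1. The random measure $\mu_n$

Define the nonincreasing functions
$$g_n(u)=\begin{cases}1/h,&u\le2/n,\\ \min(1/h,u^{-H}),&u>2/n,\end{cases}\qquad\quad g_\infty(u)=u^{-H}.$$
Put $G_n(\psi)=\int_0^1g_n\psi$ and $G_\infty(\psi)=\int_0^1g_\infty\psi$. The next lemma bounds every integral whose variables are linked along a tree.

**Lemma 3.1.** *Let each of $m_1,\dots,m_k$ be one of $\mu_n,\lambda_\delta,\lambda$. Let $\psi_j:[0,1]\to[0,\infty]$ be nonincreasing and right continuous. Let $b_j$ be either a fixed point of $[0,1]$ or one of the variables $s_1,\dots,s_{j-1}$. Then*
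$$E\int\prod_{j=1}^k\psi_j(|s_j-b_j|)\,m_1(ds_1)\cdots m_k(ds_k)\le C_k\prod_{j=1}^kG^{(j)}(\psi_j),$$
*where $G^{(j)}=G_n$ if $m_j=\mu_n$, and $G^{(j)}=G_\infty$ otherwise.*

*Proof.* Suppose first that no $m_j$ equals $\lambda$. Let $A$ be a finite set containing $0$, and let $\bar s=\lceil ns\rceil/n$. By (2.1),
$$E[w_n(s)\mid B_a,\ a\in A]\le C\min\big(1/h,\operatorname{dist}(\bar s,A)^{-H}\big)\le C\sum_{a\in A}g_n(|s-a|),$$
because $|\bar s-a|\ge|s-a|/2$ when $|s-a|>2/n$. The density of $\lambda_\delta$ obeys the same final bound with $g_\infty$.

For nonincreasing $g$ and $\psi$ we have $g(u)\psi(v)\le g(u)\psi(u)+g(v)\psi(v)$. Hence, for all $a,b\in[0,1]$,
$$\int_0^1g(|s-a|)\,\psi(|s-b|)\,ds\le4\int_0^1g\psi.$$

Now fix $s_1,\dots,s_{k-1}$. The densities of $m_1,\dots,m_{k-1}$ at these points depend on at most $k-1$ values of $B$. Conditioning on these values and integrating in $s_k$ gives the factor $CG^{(k)}(\psi_k)$. We conclude by induction.

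The integrand is lower semicontinuous. The case where some $m_j$ equal $\lambda$ therefore follows from the weak convergence of $\lambda_\delta$ and Fatou's lemma. ∎

Direct integration gives
$$G_n(1)\le C,\qquad G_n(1_{[0,\eta)})\le C\Big(\frac1{nh}+\eta^{1-H}\Big). \tag{3.2}$$
Splitting the integral at $u=h^{1/H}$, we also get
$$\Gamma_n:=G_n(u^{-D})\asymp\frac1{n^\kappa h}+\Theta(h),\qquad \Theta(h)=\begin{cases}h^{\kappa/H-1},&\kappa<H,\\ \log(1/h),&\kappa=H,\\ 1,&\kappa>H.\end{cases} \tag{3.3}$$

The following law of large numbers is of the type proved in [8] and [20]. We include a short proof of the form we need.

**Lemma 3.2.** *For every continuous $\varphi$, $\int\varphi\,d\mu_n\to\int\varphi\,d\lambda$ in $L^2$. In particular, $L_n\to L$.*

*Proof.* Expand $E(\int\varphi\,d\mu_n-\int\varphi\,d\lambda_\delta)^2$. We obtain, with coefficients $1,-2,1$, three integrals
$$\iint\varphi(s)\varphi(t)\,E[w(s)w'(t)]\,ds\,dt,$$
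in which $w$ and $w'$ are densities of $\mu_n$ or $\lambda_\delta$.

By Lemma 3.1 and (3.2), the region $\min(s,t,|s-t|)<\theta$ contributes at most $C(1/(nh)+\theta^{1-H})$. On its complement, $E[w(s)w'(t)]$ converges boundedly to $p_{s,t}(x,x)$ as $n\to\infty$ and $\delta\to0$, where $p_{s,t}$ is the density of $(B_s,B_t)$.

Since $\theta$ is arbitrary, the second moment tends to $0$ in this joint limit. Fatou's lemma allows us to replace $\lambda_\delta$ by $\lambda$. ∎

We record two consequences. First, by linearity in the kernel,
$$\frac1{nh}\sum_iF\Big(\frac{x-B_{t_i}}h\Big)\to L\int F\quad\text{in }L^2,\text{ for every bounded integrable }F. \tag{3.4}$$
Second, let $\Psi$ be continuous on $[0,1]^k$, and let each of $m_2,\dots,m_k$ be $\lambda$ or $\mu_n-\lambda$. The total variations of these measures are tight, so the Stone–Weierstrass theorem gives
$$\int\Psi\,d\big((\mu_n-\lambda)\otimes m_2\otimes\dots\otimes m_k\big)\to0\quad\text{in probability}. \tag{3.5}$$

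### 3.2. The term $T_1^{(n)}$

**Proposition 3.3.** *Let $r$ be locally bounded and continuous at $x$. Then $T_1^{(n)}\to0$ in $P_x$-probability. If moreover, for some $\gamma>0$,*
$$|r(y)-r(x)|\le C|y-x|^\gamma\ \text{ near }x\qquad\text{and}\qquad\int|u|^\gamma K(u)\,du<\infty, \tag{3.6}$$
*then $T_1^{(n)}=O_{P_x}(h^\gamma)$.*

*Proof.* The paths of $B$ are bounded. By modifying $r$ outside a large interval, we may therefore assume that $r$ is bounded. In the second case, the inequality in (3.6) then holds for all $y$.

The density of $B_{t_i}$ is at most $t_i^{-H}$, and $n^{-1}\sum t_i^{-H}\le C$. Thus
$$E\,\frac1{nh}\sum_iK_i\,|r(B_{t_i})-r(x)|\le C\int K(u)\,|r(x-hu)-r(x)|\,du.$$
The right side tends to $0$ by dominated convergence, and it is $O(h^\gamma)$ under (3.6). It remains to divide by $L_n$, which tends to $L$. ∎

### 3.3. The term $T_2^{(n)}$

**Proposition 3.4.** *We have $E\,\mathcal E(\mu_n)\le C\Gamma_n$ and $T_2^{(n)}=O_{P_x}\big((n^{-D}\Gamma_n)^{1/2}\big)$. Moreover,*
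$$n^{-D}\Gamma_n\asymp\frac1{nh}+n^{-D}\Theta(h)\le C(nh)^{-D}.$$

*Proof.* The first bound is Lemma 3.1 with $k=2$, $\psi_1=1$ and $\psi_2(u)=u^{-D}$. The second follows from (3.1) and Lemma 3.2. For the last one, use (3.3) and $\Theta(h)\le Ch^{-D}$. ∎

**Theorem 3.5.** *Let $r$ be locally bounded and continuous at $x$. If $nh\to\infty$, then $\hat r_n(x)\to r(x)$ in $P_x$-probability. If $K$ has compact support or is the Gaussian density, the converse is also true.*

*Proof.* The direct part follows from Propositions 3.3 and 3.4.

For the converse, suppose that $nh\le A$ along a subsequence. We claim that for some constant $R$ and all large $n$ in this subsequence,
$$P_x\Big(\sum_iK_i\le R\max_iK_i\Big)\ge\frac12. \tag{3.7}$$
If $K$ has compact support, the expected number of nonzero $K_i$ is at most $Cnh$, and (3.7) follows.

If $K$ is Gaussian, put $d_i=|B_{t_i}-x|$ and $d=\min_id_i$. Apply (3.4) with $F=1_{[-1,1]}$ and bandwidth $M_n/n$, where $M_n\to\infty$ arbitrarily slowly. This shows that $nd$ is tight under $P_x$. On $\{nd\le M\}$, the inequality $d_i^2-d^2\ge(d_i-d)^2$ gives
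$$\frac{\sum_iK_i}{\max_iK_i}\le\sum_i\exp\Big(-\frac{(nd_i-M)_+^2}{2A^2}\Big).$$
The right side has bounded expectation, because the density of $B_{t_i}$ is at most $t_i^{-H}$. This proves (3.7).

On the event in (3.7), either all $K_i$ vanish, in which case $\hat r_n(x)=\infty$, or $\rho\ge0$ yields
$$\operatorname{Var}(\hat r_n(x)\mid B)\ge\frac{\sum_iK_i^2}{(\sum_iK_i)^2}\ge R^{-2}.$$
In the second case, (F3) and the Paley–Zygmund inequality show that $|\hat r_n(x)-r(x)|^2\ge R^{-2}/2$ with conditional probability at least $9^{-q}/4$. Hence the estimator is not consistent. ∎

**Remark 3.6.** Some restriction such as $\Omega_x$ is unavoidable, also in [17]. If $x\ne0$, the event $\{\sup_{[0,1]}|B|<|x|/2\}$ has positive probability, and on it the data do not depend on the values of $r$ near $x$.

For $x=0$ there is no restriction. Indeed, by self-similarity the increasing events $\{L(t,0)>0\}$ all have the same probability. So $\Omega_0$ is invariant under the scaling flow of $B$, which is ergodic, and $P(\Omega_0)=1$.

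## 4. Asymptotic Distribution

Put $\sigma_0^2=\int K^2$ and, for $z\ge0$,
$$\Phi(z)=\int K(u)\,EK(u-zZ)\,du=\frac1{2\pi}\int|\hat K(\xi)|^2e^{-z^2\xi^2/2}\,d\xi.$$
This function is continuous and positive, with $\Phi(0)=\sigma_0^2$ and $z\Phi(z)\to(2\pi)^{-1/2}$ as $z\to\infty$. Hence $\Phi(z)\asymp\min(1,1/z)$. Define
$$z_k=\frac{|k/n|^H}h,\qquad v_n=\sum_{|k|<n}\rho(k)\Phi(z_k),\qquad \tau_n=\frac{v_n}{n^\kappa h}. \tag{4.1}$$
Comparison of the sum with an integral gives
$$\tau_n\asymp\frac1{n^\kappa h}+\int_{1/n}^1u^{-D}\min(1/h,u^{-H})\,du\asymp\Gamma_n.$$

We distinguish a central and a non-central regime.

- **(C)** Either $\kappa\le H$, or $\kappa>H$ and $n^\kappa h\to0$.
- **(NC)** $\kappa>H$ and $n^\kappa h\to c_*\in(0,\infty]$.

By (3.3), $\Gamma_n\to\infty$ under (C) and $\Gamma_n\asymp1$ under (NC). Every subsequence of bandwidths has a further subsequence in one of the two regimes, and all our arguments apply along subsequences.

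### 4.1. The conditional variance

**Lemma 4.1.** *Under (C), $\mathcal E(\mu_n)/\tau_n\to L$ in probability.*

*Proof. Step 1: long lags.* Set $K_j=0$ for $j\notin\{1,\dots,n\}$. Then
$$\mathcal E(\mu_n)=\frac1{nh}\sum_iK_i\ \frac1{n^\kappa h}\sum_k\rho(k)K_{i+k}.$$
Let $\eta=1/\Gamma_n$, which tends to $0$, and define
$$U_i=\frac1{n^\kappa h}\sum_{|k|\le n\eta}\rho(k)K_{i+k},\qquad \tau_n'=\frac1{n^\kappa h}\sum_{|k|\le n\eta}\rho(k)\Phi(z_k),\qquad R_n=\frac1{nh}\sum_iK_i(U_i-\tau_n').$$
For $|k|>n\eta$ we have $\rho(k)\le C(n\eta)^{-D}$ and $\Phi(z_k)\le C/z_k$. Therefore
$$|\mathcal E(\mu_n)-\tau_nL_n-R_n|\le C\eta^{-D}(L_n^2+L_n)=O_P(\Gamma_n^D)=o_P(\Gamma_n).$$
By Lemma 3.2, it suffices to prove that $ER_n^2=o(\Gamma_n^2)$.

*Step 2: bad pairs.* Write $R_n^2$ as a double sum over $(i,j)$ and fix $\theta>0$. Call a pair *bad* if one of $t_i,\ t_j,\ 1-t_i,\ 1-t_j,\ |t_i-t_j|$ is smaller than $\theta$, and *good* otherwise. We have
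$$\frac{K_i\,|U_i-\tau_n'|}{nh}\le C\int_{t_{i-1}}^{t_i}\Big(\Gamma_n+\int_0^1|s-t|^{-D}\mu_n(dt)\Big)\mu_n(ds).$$
By Lemma 3.1 and (3.2), for $n>1/\theta$ the bad pairs contribute at most
$$C\Gamma_n^2\Big(\frac1{nh}+\theta^{1-H}\Big)$$
to $ER_n^2$, with $C$ independent of $\theta$.

*Step 3: good pairs.* We claim that, uniformly over good pairs and over $|k|,|k'|\le n\eta$,
$$h^{-2}E\big[K_i\big(K_{i+k}-\Phi(z_k)\big)\,K_j\big(K_{j+k'}-\Phi(z_{k'})\big)\big]=o(1)\,\Phi(z_k)\Phi(z_{k'}). \tag{4.2}$$
In this step the constants may depend on $\theta$, and $n$ is so large that $\eta<\theta/4$.

Let $\zeta=(B_{t_{i+k}}-B_{t_i})/|k/n|^H$, and define $\zeta'$ similarly from $(j,k')$. If a lag is zero, take an independent standard normal variable instead. The function $|y|^{2H}$ is Hölder of order $\min(1,2H)$ on $[-1,1]$. So the covariances of $\zeta,\zeta'$ with $B_{t_i},B_{t_j}$ are $O(\eta^{\min(H,1-H)})$. The two increments are at distance at least $\theta/2$ from each other, so $E\zeta\zeta'=O(\eta^{2-2H})$.

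Thus the covariance matrix of $(B_{t_i},B_{t_j},\zeta,\zeta')$ differs by $o(1)$ from the block diagonal matrix with blocks $\operatorname{Cov}(B_{t_i},B_{t_j})$, $1$, $1$. The latter stays in a compact set of positive definite matrices. Let $p$ be the density of this vector and $p_0$ the standard normal density. The mean value theorem, applied first in the covariance matrix and then in the first two arguments, gives
$$\big|p(x-hu,x-hu',z,z')-p_{t_i,t_j}(x,x)\,p_0(z)p_0(z')\big|\le C\big(\epsilon_n+\min(1,h|u|+h|u'|)\big)e^{-c(z^2+z'^2)} \tag{4.3}$$
for all $u,u',z,z'$, where $\epsilon_n\to0$.

The left side of (4.2) equals
$$\int_{\mathbb R^4}K(u)\big[K(u-z_kz)-\Phi(z_k)\big]\,K(u')\big[K(u'-z_{k'}z')-\Phi(z_{k'})\big]\,p(x-hu,x-hu',z,z')\,du\,du'\,dz\,dz'.$$
If $p$ is replaced by $p_{t_i,t_j}(x,x)p_0(z)p_0(z')$, this integral vanishes by the definition of $\Phi$. Moreover, uniformly in $u$,
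$$\int\big[K(u-z_kz)+\Phi(z_k)\big]e^{-cz^2}dz\le C\min(1,1/z_k)\le C\Phi(z_k).$$
By (4.3), the left side of (4.2) is therefore bounded in absolute value by
$$C\,\Phi(z_k)\Phi(z_{k'})\iint K(u)K(u')\big(\epsilon_n+\min(1,h|u|+h|u'|)\big)\,du\,du'.$$
Dominated convergence proves (4.2).

Multiply (4.2) by $n^{-2}(n^\kappa h)^{-2}\rho(k)\rho(k')$ and sum. The good pairs contribute $o(\tau_n^2)$ to $ER_n^2$. Hence $\limsup ER_n^2/\Gamma_n^2\le C\theta^{1-H}$, with the constant of Step 2, and we let $\theta\to0$. ∎

If $\kappa>H$, Lemma 3.1 gives $E\,\mathcal E(\lambda)\le C\int_0^1u^{\kappa-H-1}du<\infty$. We may then define
$$\Lambda=X(\lambda),$$
the integral of the Hermite noise against the local time at $x$. Given $B$, it lies in the $q$th chaos and has variance $\mathcal E(\lambda)$, which is positive on $\Omega_x$.

**Lemma 4.2.** *Under (NC), in probability,*
$$\mathcal E(\mu_n-\lambda)\to\sigma_0^2L/c_*\qquad\text{and}\qquad\mathcal E(\mu_n-\lambda,\lambda)\to0,$$
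*with the convention $1/\infty=0$.*

*Proof.* Fix $\eta>0$ and write $u^{-D}=\min(u^{-D},\eta^{-D})+\psi_\eta(u)$. Split $\mathcal E=\mathcal E'+\mathcal E''$ accordingly. By (3.5), the $\mathcal E'$ parts of both quantities tend to $0$. Lemma 3.1, with $\lambda$ as the last measure, gives
$$E\,\mathcal E''(\mu_n,\lambda)+E\,\mathcal E''(\lambda,\lambda)\le CG_\infty(\psi_\eta)\le C\eta^{\kappa-H}.$$

It remains to consider $\mathcal E''(\mu_n,\mu_n)$. If $s<t$ lie in different cells, then $\bar t-\bar s\ge(t-s)/2$, and (2.1) yields
$$E\,w_n(s)w_n(t)\le Cs^{-H}(t-s)^{-H}.$$
Such pairs contribute at most $C\eta^{\kappa-H}$ in mean. For $n>1/\eta$, the pairs lying in a common cell contribute
$$\frac{n^{-2H_2}-H_2\kappa\,\eta^{-D}n^{-2}}{h^2}\sum_iK_i^2=\frac{1+o(1)}{n^\kappa h}\cdot\frac1{nh}\sum_iK_i^2.$$
By (3.4), this tends to $\sigma_0^2L/c_*$. Let $n\to\infty$ and then $\eta\to0$. ∎

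### 4.2. The contractions

The next proof adapts to random weights an inequality used in the Malliavin calculus proof of the Breuer–Major theorem [10, Chapter 7].

**Lemma 4.3.** *Let $1\le\ell<q$. Under (C), $Q_\ell(\mu_n)/\Gamma_n^2\to0$ in probability. Under (NC), $Q_\ell(\mu_n-\lambda)\to0$ in probability.*

*Proof.* Under (C), set $\nu_n=m=\mu_n$ and $G=G_n$. Under (NC), set $\nu_n=\mu_n-\lambda$, $m=\mu_n+\lambda$ and $G=G_n+G_\infty$. In both cases $|\nu_n|\le m$, $G(u^{-D})\le C\Gamma_n$, and $G$ satisfies (3.2). We must show that $Q_\ell(\nu_n)=o_P(\Gamma_n^2)$.

Fix $\eta\in(0,1)$. Let $Q_\ell^\eta$ be defined as in (2.2), with each $y_{ij}$ replaced by $\min(y_{ij},\eta^{-D/q})$. Under (C),
$$Q_\ell^\eta(\nu_n)\le\eta^{-2D}L_n^4=o_P(\Gamma_n^2).$$
Under (NC), $Q_\ell^\eta(\nu_n)\to0$ in probability by (3.5).

The difference $|Q_\ell(\nu_n)-Q_\ell^\eta(\nu_n)|$ is at most a sum of four integrals against $m^{\otimes4}$. In each of them, one of the four distances in (2.2) is smaller than $\eta$. After relabelling, and possibly exchanging $\ell$ and $q-\ell$, this distance is $|s_1-s_2|$.

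Now use
$$y_{34}^{\ell}\,y_{13}^{q-\ell}\le y_{34}^q+y_{13}^q.$$
Each of the two resulting integrands links the four variables along a tree. By Lemma 3.1, the expectation of the integral is at most
$$C\,G(1)\;G\big(u^{-D\ell/q}1_{[0,\eta)}\big)\;G\big(u^{-D(q-\ell)/q}\big)\;G(u^{-D}).$$
Hölder's inequality gives
$$G\big(u^{-D\ell/q}1_{[0,\eta)}\big)\le C\,\Gamma_n^{\ell/q}\,G(1_{[0,\eta)})^{1-\ell/q},\qquad G\big(u^{-D(q-\ell)/q}\big)\le C\,\Gamma_n^{1-\ell/q}.$$
Consequently,
$$E\,|Q_\ell(\nu_n)-Q_\ell^\eta(\nu_n)|\le C\,\Gamma_n^2\Big(\frac1{nh}+\eta^{1-H}\Big)^{1/q}.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

### 4.3. The limit theorem

**Theorem 4.4.** *Let $H_1\in(0,1)$, $H_2\in(\frac12,1)$, $q\ge1$, $h\to0$ and $nh\to\infty$. The following convergences hold stably under $P_x$.*

*(i) If $2H_2\le1+H_1$, or if $n^{2H_2-1}h\to0$, then*
$$\sqrt{\frac{nh}{v_n}}\;T_2^{(n)}\to\frac Z{\sqrt L}.$$

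*(ii) If $2H_2>1+H_1$ and $n^{2H_2-1}h\to c_*\in(0,\infty]$, then*
$$n^{1-H_2}\,T_2^{(n)}\to\frac\Lambda L+\frac{\sigma_0Z}{\sqrt{c_*L}}.$$
*When $c_*=\infty$, the limit is $\Lambda/L$ and the convergence holds in probability.*

*Suppose in addition that $r$ is locally bounded, that (3.6) holds, and that $nh^{1+2\gamma}/v_n\to0$. Then $T_2^{(n)}$ can be replaced by $\hat r_n(x)-r(x)$ in both statements.*

*Proof.* In case (i), apply Lemma 2.1 to $\nu_n=\mu_n/\sqrt{\tau_n}$. Its hypotheses follow from Lemmas 4.1 and 4.3 and from $L_n/\sqrt{\tau_n}\to0$. Thus $X(\mu_n)/\sqrt{\tau_n}\to\sqrt L\,Z$ stably. We conclude by (3.1), Lemma 3.2 and the identity $n^{-D}\tau_n=v_n/(nh)$.

In case (ii), apply Lemma 2.1 to $\nu_n=\mu_n-\lambda$, using Lemmas 3.2, 4.2 and 4.3. We obtain
$$X(\mu_n)-\Lambda\to\sigma_0\sqrt{L/c_*}\;Z\quad\text{stably}.$$
Since $\Lambda$ and $L$ are $\sigma(B,X)$-measurable, (3.1) gives the result. If $c_*=\infty$, the last limit is $0$, so the convergence holds in probability.

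The final assertion follows from Proposition 3.3, once we note that $v_n/(nh)\asymp n^{-D}$ in case (ii). ∎

For power bandwidths the normalization is explicit. Put
$$\sigma_1^2=\sum_{k\in\mathbb Z}\rho(k)\Phi(|k|^H),\qquad \sigma_2^2=2H_2\kappa\int_0^\infty u^{-D}\Phi(u^H)\,du,\qquad \sigma_3^2=\alpha H_2\sqrt{2/\pi}.$$
The first two constants are finite when $\kappa<H$.

**Corollary 4.5.** *Let $h=n^{-\alpha}$ with $0<\alpha<1$. Then $b_nT_2^{(n)}$ converges stably under $P_x$, as follows.*

| Parameters | $b_n$ | Limit |
|---|---|---|
| $\alpha>\max(H,\kappa)$ | $n^{(1-\alpha)/2}$ | $\sigma_0Z/\sqrt L$ |
| $\kappa<H,\ \alpha=H$ | $n^{(1-\alpha)/2}$ | $\sigma_1Z/\sqrt L$ |
| $\kappa<H,\ \alpha<H$ | $n^{1-H_2-\alpha(1-\kappa/H)/2}$ | $\sigma_2Z/\sqrt L$ |
| $\kappa=H,\ \alpha\le H$ | $n^{1-H_2}/\sqrt{\log n}$ | $\sigma_3Z/\sqrt L$ |
| $\kappa>H,\ \alpha=\kappa$ | $n^{1-H_2}$ | $\Lambda/L+\sigma_0Z/\sqrt L$ |
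| $\kappa>H,\ \alpha<\kappa$ | $n^{1-H_2}$ | $\Lambda/L$ |

*Proof.* The last two rows are Theorem 4.4(ii). For the others we evaluate $v_n$. Let $m=nh^{1/H}$, so that $z_k=(|k|/m)^H$.

In the first row,
$$0\le v_n-\sigma_0^2\le Cn^{H-\alpha}\sum_{1\le k<n}k^{\kappa-H-1}\to0.$$
In the second row, $m=1$ and $v_n\to\sigma_1^2$. In the third row, $m\to\infty$ and $n/m\to\infty$, and $m^{-\kappa}v_n$ is a Riemann sum. It converges to $\sigma_2^2$, with dominating function $Cu^{-D}\min(1,u^{-H})$.

In the fourth row, $m\ge1$. For fixed $A$, the terms with $|k|\le Am$ contribute $O(m^H)$. For $|k|>Am$, the ratio of $\rho(k)\Phi(z_k)$ to $H_2\kappa(2\pi)^{-1/2}m^H/|k|$ is uniformly close to $1$ when $A$ is large. Since $\log(n/m)=(\alpha/H)\log n$, we get $v_n\sim\sigma_3^2m^H\log n$. ∎

The natural studentization, which requires only the value of $H_2$, is
$$S_n=\frac{\sum_iK_i}{\big(\sum_{i,j}K_iK_j\,\rho(i-j)\big)^{1/2}}\;T_2^{(n)}=\frac{X(\mu_n)}{\sqrt{\mathcal E(\mu_n)}}.$$
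For $q=1$ it is exactly standard normal whenever it is defined.

**Corollary 4.6.** *Let $q\ge2$, $h\to0$ and $nh\to\infty$. Then $S_n\to N(0,1)$ in law under $P_x$ if and only if $2H_2\le1+H_1$ or $n^{2H_2-1}h\to0$.*

*Proof.* Sufficiency follows from Theorem 4.4(i) and Lemma 4.1. If the condition fails, (NC) holds along a subsequence. Put $\sigma^2=\sigma_0^2L/c_*$. By Lemma 4.2, $\mathcal E(\mu_n)\to\mathcal E(\lambda)+\sigma^2$ along this subsequence, and hence
$$S_n\to\frac{\Lambda+\sigma Z}{\sqrt{\mathcal E(\lambda)+\sigma^2}}.$$
Given $B$, on $\Omega_x$, this limit has variance $1$. By (F2), its fourth moment is strictly larger than $3$. So it is not standard normal under $P_x$. ∎

**Remark 4.7.** Lemma 4.1 of [17], on which Theorem 4.3 there rests, asserts a finite limit for $(nh)^{-1/2}\sum K_i\varepsilon_i$ when $q=1$ and $\alpha<H_1/2$. For $H_2>\frac12$ this is not correct. Such values of $\alpha$ fall in the third, fourth or sixth row of the table, where $b_n=o(\sqrt{nh})$. The argument there is borrowed from [2], whose bandwidths correspond after rescaling to $\alpha>H_1$. Corollary 4.5 provides the correct normalizations. We do not treat the Gaussian case $H_2\le\frac12$, which that lemma also allows.

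## 5. Optimal Rates

Let $\gamma>0$, $M>0$ and $\beta=\lceil\gamma\rceil-1$. Let $\mathcal H(\gamma,M)$ be the class of $\beta$ times differentiable functions such that
$$|r^{(\beta)}(y)-r^{(\beta)}(z)|\le M|y-z|^{\gamma-\beta}\quad\text{for all }y,z.$$
Define $a_n=\max(a_n',a_n'')$, where
$$a_n'=n^{-\gamma/(2\gamma+1)},\qquad a_n''=\begin{cases}n^{-\gamma D/(2\gamma+1-\kappa/H)},&\kappa<H,\\ n^{-D/2}\sqrt{\log n},&\kappa=H,\\ n^{-D/2},&\kappa>H.\end{cases}$$

Let $\Sigma=(\rho(i-j))_{i,j\le n}$. For a function $f$, put $f_i=f(B_{t_i})$, $\mathbf f=(f_i)_{i\le n}$ and $J(f)=\mathbf f^{\mathsf T}\Sigma^{-1}\mathbf f$.

**Lemma 5.1.** *There is a constant $C$ with the following property. For all large $n$, some $f\in\mathcal H(\gamma,C)$ satisfies $f(x)=a_n$ and $EJ(f)\le C$.*

*Proof. Step 1: bounds on $J$.* The sequence $\rho$ is the covariance of fractional Gaussian noise. Its spectral density is at least $c|\omega|^{-\kappa}$ on $[-\pi,\pi]$; see [13]. Since $J(f)=\sup_{\mathbf y\neq0}\langle\mathbf f,\mathbf y\rangle^2/\mathbf y^{\mathsf T}\Sigma\mathbf y$, the Parseval identity and the Cauchy–Schwarz inequality give
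$$J(f)\le C\int_{-\pi}^\pi\Big|\sum_{j=1}^nf_je^{ij\omega}\Big|^2|\omega|^\kappa\,d\omega.$$
In particular, $J(f)\le C\sum f_i^2$.

Keeping only the terms with $1\le k|\omega|\le\pi+1$, we see that
$$\sum_{k\ge1}k^{-1-\kappa}|1-e^{ik\omega}|^2\ge c|\omega|^\kappa.$$
Hence $J(f)\le C(J_1+J_2)$, where
$$J_1=\sum_{1\le i<j\le n}\frac{(f_j-f_i)^2}{(j-i)^{1+\kappa}},\qquad J_2=\sum_{i=1}^nf_i^2\big(i^{-\kappa}+(n+1-i)^{-\kappa}\big).$$

For $0<s<t$, (2.1) gives
$$\operatorname{Var}(B_s\mid B_t-B_s)=\frac{s^{2H}\operatorname{Var}(B_t\mid B_s)}{(t-s)^{2H}}\ge cs^{2H}.$$
For $f\in L^2(\mathbb R)$, conditioning on $B_t-B_s$ and using Plancherel's theorem, we obtain
$$E\big(f(B_t)-f(B_s)\big)^2\le Cs^{-H}\int|\hat f(\xi)|^2\min\big(1,(t-s)^{2H}\xi^2\big)\,d\xi.$$
If $\kappa\le H$, then $\sum_{k\ge1}k^{-1-\kappa}\min(1,(k/n)^{2H}\xi^2)\le Cn^{-\kappa}|\xi|^{\kappa/H}$. In that case,
$$EJ_1\le Cn^D\int|\hat f(\xi)|^2|\xi|^{\kappa/H}\,d\xi. \tag{5.1}$$

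*Step 2: choice of $f$.* Write $\Delta=a_n$. Fix a smooth compactly supported function $\chi$ with $\chi(0)=1$, and let $b=\Delta^{1/\gamma}$. The bump $f(y)=\Delta\chi((y-x)/b)$ lies in $\mathcal H(\gamma,C)$ and satisfies
$$Ef_i^2\le C\Delta^2\min(1,bt_i^{-H}). \tag{5.2}$$

(a) If $\Delta=a_n'$, take this bump. Then $EJ(f)\le Cn\Delta^2b=C$.

(b) If $\Delta=a_n''$ and $\kappa>H$, take $f\equiv\Delta$. Then $J_1=0$ and $J_2\le Cn^D\Delta^2=C$.

(c) If $\Delta=a_n''$ and $\kappa<H$, take the bump again. By (5.1), $EJ_1\le Cn^D\Delta^2b^{1-\kappa/H}=C$. By (5.2), $Ef_i^2\le C\Delta^2b^{1-\kappa/H}t_i^{\kappa-H}$, and summation gives the same bound for $EJ_2$.

(d) If $\Delta=a_n''$ and $\kappa=H$, we spread $f$ over many scales. Let $N=\frac D{4\gamma}\log n$ and
$$f(y)=\frac\Delta N\int_1^{e^N}\cos\big(\xi(y-x)\big)\,\frac{d\xi}\xi.$$
Then $f(x)=\Delta$. The Hölder constant of $f^{(\beta)}$ is at most $C\Delta e^{\gamma N}=C\Delta n^{D/4}$, which tends to $0$. Also $|\hat f(\xi)|=\pi\Delta/(N|\xi|)$ for $1\le|\xi|\le e^N$, and $\hat f$ vanishes elsewhere. So (5.1) gives $EJ_1\le Cn^D\Delta^2/N\le C$.

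Finally, $|f(y)|\le C\Delta N^{-1}\big(1+\log_+(1/|y-x|)\big)$. Thus $Ef_i^2\le C\Delta^2N^{-2}(1+\log^2t_i)$, and $EJ_2\le Cn^D\Delta^2N^{-2}\le C$. ∎

**Theorem 5.2.** *Let $H_1\in(0,1)$, $H_2\in(\frac12,1)$ and $\gamma,M>0$.*

*(i) Let $\tilde r_n$ be the local polynomial estimator of $r(x)$ of degree $\beta$, with kernel $\frac121_{[-1,1]}$ and bandwidth $h=a_n^{1/\gamma}$. For $\gamma\le1$ this is the estimator (1.2). For every $q\ge1$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{r\in\mathcal H(\gamma,M)}P_x\big(|\tilde r_n-r(x)|>Aa_n\big)=0.$$

*(ii) If $q=1$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\check r}\sup_{r\in\mathcal H(\gamma,M)}P_x\big(|\check r-r(x)|\ge ca_n\big)\ge\frac14,$$
*where the infimum is over all estimators based on $(B_{t_i},Y_i)_{i\le n}$.*

*Proof.* (i) Let $u_i=(x-B_{t_i})/h$ and $\mathbf u_i=(1,u_i,\dots,u_i^\beta)^{\mathsf T}$, and put
$$\mathbf M_n=\frac1{nh}\sum_iK_i\,\mathbf u_i\mathbf u_i^{\mathsf T}.$$
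By (3.4), $\mathbf M_n$ converges to $L$ times a positive definite matrix. The $P_x$-probability of the event $\{\|\mathbf M_n^{-1}\|\le R\}$ is therefore close to $1$ when $R$ and $n$ are large.

On this event, $\tilde r_n=\sum\pi_iY_i$, where $\pi_i$ is the first coordinate of $K_i\mathbf M_n^{-1}\mathbf u_i/(nh)$. These weights reproduce polynomials of degree at most $\beta$, and $|\pi_i|\le CRK_i/(nh)$. By Taylor's formula, the conditional bias is at most $CRL_nh^\gamma$, uniformly in $r$. Since $\rho\ge0$, the conditional variance is at most $CR^2n^{-D}\mathcal E(\mu_n)$.

For $h=a_n^{1/\gamma}$, the definitions give $1/(nh)\le(a_n')^2$ and $n^{-D}\Theta(h)\le C(a_n'')^2$. The assertion now follows from Proposition 3.4 and Markov's inequality.

(ii) We use the two-point method [19, Chapter 2]. Compare $r_0=0$ with $r_1=\epsilon f$, where $f$ comes from Lemma 5.1. For small $\epsilon$, both functions belong to $\mathcal H(\gamma,M)$.

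Given $B$, the two laws of $(Y_i)$ are Gaussian, with Kullback–Leibler divergence $\epsilon^2J(f)/2$. By Pinsker's inequality, the two conditional probabilities of an error of size at least $\epsilon a_n/2$ add up to at least $1-\epsilon\sqrt{J(f)}/2$. Averaging over $B$ under $P_x$, their sum is at least
$$1-\frac\epsilon2\Big(\frac{EJ(f)}{P(\Omega_x)}\Big)^{1/2}.$$
This exceeds $\frac12$ for a sufficiently small $\epsilon$ independent of $n$. Take $c=\epsilon/2$. ∎

**Remark 5.3.** Off the critical line, $a_n$ is the classical rate $n^{-\gamma/(2\gamma+1)}$ exactly when $\max(H_1,2H_2-1)\le1/(2\gamma+1)$. The proof of the lower bound uses the Gaussian likelihood, and we do not claim that $a_n$ is optimal for a fixed order $q\ge2$.
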